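\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\vect}{\operatorname{vec}}

\title{A Short Proof of the Least Squares Asymptotics for\\
GNAR Models with General Inverse Distance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network autoregressions describe a multivariate time series through weighted
averages over neighbouring nodes. In the GNARID model of Liu, Nason, Das and
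Grebby, the weights decay as an unknown power of distance, so least squares
becomes a non-convex problem on an unbounded parameter space. Their main theorem
states that the global minimiser is eventually unique, strongly consistent and
asymptotically normal. We give a short proof under the same assumptions. An
explicit smooth formula recovers the parameters from the autoregressive
matrices. It confines every parameter that fits as well as the true one to a
shrinking ball, on which the loss is strictly convex. The proof needs no
compactification, population loss, uniform law of large numbers or third
derivatives, and its only substantial external inputs are the ergodic theorem
and the martingale central limit theorem. We also give short proofs of the
accompanying results on growing networks and on estimation with estimated
distances.

\medskip\noindent
\emph{Keywords:} network time series; conditional least squares; left inverse;
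asymptotic normality.
\end{abstract}

\section{Introduction}

Measurements taken over time at linked locations, such as road junctions or
adjoining regions, form a multivariate time series on a network. A vector
autoregression (VAR) for $N$ such series has $N^2$ coefficients at each lag. The
generalised network autoregressive (GNAR) model \cite{gnar_org,GNAR} and the
related model of \cite{zhu2017} use far fewer, by regressing each node on its own
past and on weighted averages over its neighbours. When the weights are known,
this is a VAR with linear restrictions and standard least squares theory applies
\cite{GNAR}.

Liu, Nason, Das and Grebby \cite{LNDG} take the weight of a neighbour at distance
$d$ to be proportional to $d^{-\lambda}$, as in \cite{Shepard68}, and estimate
$\lambda$ together with the autoregressive coefficients. They call the model
GNARID. Their main theorem \cite[Proposition~3.1]{LNDG} concerns the global
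minimiser of the squared error over the whole parameter space. Even its existence
needs an argument, because the loss stays bounded as $\lambda\to\pm\infty$.

The proof in \cite{LNDG}, which is the only earlier one we know of, has several
stages. It identifies the minimiser of a population loss, bounds the
autoregressive coefficients, compactifies the range of $\lambda$, proves a
uniform law of large numbers and then excludes the two added endpoints. Separate
lemmas give linear independence of the first derivatives and integrable bounds on
derivatives up to order three, and these lead to uniqueness. Normality is
obtained by checking that the arguments of \cite{KN78,Tj86} for nonlinear time
series apply to the global minimiser.

The present article replaces these stages by one inequality. Almost surely, for
all large $T$, the loss $L_T$ and the true parameter $\theta^0$ satisfy
\begin{equation}\label{eq:intro}
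  L_T(\theta)\le L_T(\theta^0)
  \quad\Longrightarrow\quad
  \|\theta-\theta^0\|\le C\|e_T\|
\end{equation}
for every $\theta$, where $e_T\to0$ is the sample cross-moment of the innovations
and the lagged observations. The inequality comes from a formula for $\theta$ in
terms of the VAR matrices. The same formula shows, by the chain rule, that the
limiting Hessian is positive definite. All parts of the theorem then follow by
calculus on the ball in \eqref{eq:intro}.

The general ideas behind this argument are classical. Linear regression with
nonlinearly constrained coefficients was studied in \cite{Malinvaud70}. For
multinomial models, a continuous inverse parametrisation and a Jacobian of full
rank are the key hypotheses in \cite{Birch64}. Expanding the first-order
condition is the usual route to normality \cite{NM94}, and a network
autoregression is analysed through its VAR coefficients in \cite{Lyu26}. From
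\cite{LNDG} we retain the quadratic expansion of the loss, the use of local
convexity for uniqueness, and the observation that diagonal entries, row sums and
a ratio of two weights identify the parameters. Our contribution is to turn that
observation into a smooth map on an open set of \emph{unrestricted} VAR
coefficients, and to show that this map makes the remaining machinery
unnecessary. We do not invoke any result from these works in the proofs.

\subsection{Notation}

A prime denotes transposition, $\otimes$ is the Kronecker product and $\vect$
stacks the columns of a matrix. The norm $\|\cdot\|$ is Euclidean for vectors and
spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm and $\rho_{\max}$ is
the spectral radius. For symmetric matrices, $\succ$ and $\succeq$ refer to the
Loewner order. The letters $c$ and $C$ stand for positive constants whose values
may change from one use to the next.

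\section{GNAR with General Inverse Distance Weights}\label{sec:model}

We first recall the model of \cite{LNDG}. Consider a network on the nodes
$1,\dots,N$. For $r\ge1$, let $\Nb^{(r)}(n)$ consist of the nodes whose shortest
path to $n$ has exactly $r$ edges. For each $n$, these sets are disjoint and do
not contain $n$. Given distances $d_{n,m}\in(0,\infty)$ and $\lambda\in\Reals$,
let $W^{(r)}(\lambda)$ be the $N\times N$ matrix with entries
\begin{equation}\label{eq:w}
  w_{n,m}(\lambda)=\frac{d_{n,m}^{-\lambda}}
  {\sum_{q\in\Nb^{(r)}(n)}d_{n,q}^{-\lambda}},
  \qquad m\in\Nb^{(r)}(n),
\end{equation}
and zeros elsewhere.

\begin{definition}[GNARID]\label{def:gnarid}
Fix orders $p$ and $s_1,\dots,s_p$ such that each stage $r\le\max_j s_j$ has a
node $n_r$ with $\Nb^{(r)}(n_r)\neq\emptyset$. Put $P=\sum_j(1+s_j)$, collect the
parameters $\alpha_j$, $\beta_{j,r}$ and $\lambda$ in $\theta\in\Reals^{P+1}$,
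and set
\begin{equation}\label{eq:Aj}
  A_j(\theta)=\alpha_jI_N+\sum_{r=1}^{s_j}\beta_{j,r}W^{(r)}(\lambda),
  \qquad
  \hat\X_{t|t-1}(\theta)=\sum_{j=1}^pA_j(\theta)\X_{t-j}.
\end{equation}
The GNARID process with true parameter $\theta^0$ satisfies
$\X_t=\hat\X_{t|t-1}(\theta^0)+\epsilon_t$, where the $\epsilon_t$,
$t\in\mathbb Z$, are i.i.d.\ with mean zero and covariance matrix
$\Sigma_\epsilon$.
\end{definition}

Write $\bar\X_t=(\X_t',\dots,\X_{t-p+1}')'$ and
$\bar\epsilon_t=(\epsilon_t',0,\dots,0)'$. Then
$\bar\X_t=A\bar\X_{t-1}+\bar\epsilon_t$, where $A$ is the companion matrix of
$A_1(\theta^0),\dots,A_p(\theta^0)$.

\begin{assumption}\label{as:stationary}
$\rho_{\max}(A)<1$.
\end{assumption}

Under this assumption $\|A^l\|$ decays geometrically, so
$\bar\X_t=\sum_{l\ge0}A^l\bar\epsilon_{t-l}$ converges almost surely and in mean
square. As in \cite{LNDG}, we work with this solution. The pair
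$(\bar\X_{t-1},\epsilon_t)$ is a fixed measurable function of the i.i.d.\
sequence $(\epsilon_t,\epsilon_{t-1},\dots)$, and is therefore stationary and
ergodic.

\section{Coefficient Estimation}

Given $\X_{1-p},\dots,\X_T$, the conditional least squares loss and its set of
global minimisers are
\[
  L_T(\theta)=\frac1T\sum_{t=1}^T\|\X_t-\hat\X_{t|t-1}(\theta)\|^2,
  \qquad
  G_T=\operatorname*{arg\,min}_{\theta\in\Reals^{P+1}}L_T(\theta).
\]
To separate the data from the parameters, write
$\hat\X_{t|t-1}(\theta)=V_t\,a(\theta)$, where
\[
  V_t=\bar\X_{t-1}'\otimes I_N,
  \qquad
  a(\theta)=\vect\{A_1(\theta),\dots,A_p(\theta)\}\in\Reals^{pN^2}.
\]
The map $a$ is smooth and non-random. Let $J(\theta)$ be its Jacobian, let
$J=J(\theta^0)$, and put $\delta(\theta)=a(\theta)-a(\theta^0)$. The residual at
time $t$ is $\epsilon_t-V_t\delta(\theta)$, so
\begin{equation}\label{eq:quad}
  L_T(\theta)-L_T(\theta^0)
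  =\delta(\theta)'S_T\,\delta(\theta)-2e_T'\delta(\theta),
  \qquad
  S_T=\frac1T\sum_{t=1}^TV_t'V_t,\quad
  e_T=\frac1T\sum_{t=1}^TV_t'\epsilon_t .
\end{equation}

\subsection{Asymptotic Properties}

Two lemmas prepare the main result. The first describes the limits of $S_T$ and
$e_T$, neither of which depends on $\theta$. The second is deterministic and
inverts $a$. Assumptions~\ref{as:stationary}--\ref{as:dist} are those of
\cite{LNDG}, and all proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}\label{as:sigma}
$cI_N\preceq\Sigma_\epsilon\preceq CI_N$.
\end{assumption}

\begin{lemma}\label{lem:moments}
Let $S=\E(V_t'V_t)$ and $\Omega=\E(V_t'\Sigma_\epsilon V_t)$. Under
Assumptions~\ref{as:stationary} and~\ref{as:sigma}, $S\succ0$ and
\[
  S_T\overset{a.s.}{\to}S,\qquad
  e_T\overset{a.s.}{\to}0,\qquad
  T^{1/2}e_T\overset{d}{\to}N(0,\Omega).
\]
\end{lemma}

To recover the exponent, we need one neighbourhood that enters the model and
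contains two different distances.

\begin{assumption}\label{as:dist}
For some lag $j_*$, stage $r_*\le s_{j_*}$, node $n_*$ and neighbours
$m_1,m_2\in\Nb^{(r_*)}(n_*)$, we have $\beta^0_{j_*,r_*}\neq0$ and
$d_{n_*,m_1}\neq d_{n_*,m_2}$.
\end{assumption}

Write a general point of $\Reals^{pN^2}$ as $b=\vect(B_1,\dots,B_p)$, with
arbitrary $N\times N$ matrices $B_j$. Let $\mathcal Q$ be the open set on which
$[B_{j_*}]_{n_*,m_1}[B_{j_*}]_{n_*,m_2}>0$. Define a smooth map
$\psi:\mathcal Q\to\Reals^{P+1}$ by
\begin{equation}\label{eq:psi}
\begin{gathered}
  \psi_{\alpha_j}(b)=[B_j]_{1,1},
  \qquad
  \psi_{\beta_{j,r}}(b)=\sum_{m\in\Nb^{(r)}(n_r)}[B_j]_{n_r,m},\\
  \psi_\lambda(b)=
  \frac{\log\big([B_{j_*}]_{n_*,m_1}/[B_{j_*}]_{n_*,m_2}\big)}
       {\log(d_{n_*,m_2}/d_{n_*,m_1})}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:inverse}
Under Assumption~\ref{as:dist}, $a(\theta^0)\in\mathcal Q$ and
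\begin{equation}\label{eq:inverse}
  \psi\{a(\theta)\}=\theta
  \quad\text{for every }\theta\in\Reals^{P+1}\text{ with }a(\theta)\in\mathcal Q.
\end{equation}
In particular, $J$ has full column rank.
\end{lemma}

Identity \eqref{eq:inverse} does not require $\theta$ to be near $\theta^0$. It
therefore prevents remote parameters, including those with very large
$|\lambda|$, from producing VAR coefficients close to the true ones. We can now
state the main theorem, which is \cite[Proposition~3.1]{LNDG}.

\begin{proposition}\label{prop:main}
Suppose that Assumptions~\ref{as:stationary}--\ref{as:dist} hold. Almost surely,
$G_T$ consists of exactly one point for all sufficiently large $T$. If
$\hat\theta_T$ is measurable and belongs to $G_T$ whenever $G_T\neq\emptyset$,
then
\[
  \hat\theta_T\overset{a.s.}{\to}\theta^0
  \qquad\text{and}\qquad
  T^{1/2}(\hat\theta_T-\theta^0)\overset{d}{\to}N(0,U^{-1}RU^{-1}),
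\]
where, with derivatives evaluated at $\theta^0$,
\[
  U=\E\bigg\{\Big(\frac{\partial\hat\X_{t|t-1}}{\partial\theta}\Big)'
  \frac{\partial\hat\X_{t|t-1}}{\partial\theta}\bigg\},
  \qquad
  R=\E\bigg\{\Big(\frac{\partial\hat\X_{t|t-1}}{\partial\theta}\Big)'
  \Sigma_\epsilon\frac{\partial\hat\X_{t|t-1}}{\partial\theta}\bigg\}.
\]
\end{proposition}

\begin{remark}
The innovations need only two moments, and no bound or stability constraint is
placed on the candidate values of $\theta$. If $\lambda^0\ge0$ and the
minimisation is restricted to $\lambda\ge0$, the same proof gives existence,
uniqueness and strong consistency, even when $\lambda^0=0$. One simply intersects
the ball in \eqref{eq:intro} with this closed half-space.
\end{remark}

Next, let the network grow while the orders and $\theta^0$ stay fixed. The
following conditions make the information about each parameter proportional
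to~$N$.

\begin{assumption}\label{as:N}
The following hold for all large $N$, with constants independent of $N$.
\begin{enumerate}
\item[(i)] For each $r\le\max_js_j$, we have $\|W^{(r)}(\lambda^0)\|_F^2\ge cN$,
and $c\le d_{n,m}\le C$ whenever $m\in\Nb^{(r)}(n)$.
\item[(ii)] For some $(j_*,r_*)$ with $\beta^0_{j_*,r_*}\ne0$, there is a set
$\mathcal F(N)$ of at least $cN$ nodes $n$ for which $|\Nb^{(r_*)}(n)|\le C$ and
some $m_1,m_2\in\Nb^{(r_*)}(n)$ satisfy $|d_{n,m_1}-d_{n,m_2}|\ge c$.
\item[(iii)] $\sum_j\|A_j(\theta^0)\|\le C$.
\end{enumerate}
\end{assumption}

This is Assumption~4 of \cite{LNDG}, except that the bound in (iii) is required
there to be less than one. The next result thus contains
\cite[Proposition~3.2]{LNDG}.

\begin{proposition}\label{prop:N}
Suppose that Assumptions~\ref{as:stationary}--\ref{as:N} hold, with the constants
in Assumption~\ref{as:sigma} independent of $N$. Then
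$\|U^{-1}RU^{-1}\|=O(N^{-1})$.
\end{proposition}

\subsection{Estimated Distances}

Return to fixed $N$, and let $D$ be the vector of the distances that appear in
the model. In applications, $D$ may itself be estimated from the series. This
changes only one denominator in \eqref{eq:psi}, so the argument carries over.

\begin{proposition}\label{prop:D}
Suppose that Assumptions~\ref{as:stationary}--\ref{as:dist} hold and that
$\hat D_T\overset{a.s.}{\to}D$. Almost surely, the loss computed with $\hat D_T$
in place of $D$ has exactly one global minimiser for all sufficiently large $T$,
and this minimiser converges to $\theta^0$.
\end{proposition}

The empirical Wasserstein distances of \cite{LNDG} are shown there to be strongly
consistent. For that choice of $\hat D_T$, the conclusion above is
\cite[Proposition~F.1]{LNDG}.

\section{Conclusion and Future Research}

The GNARID loss is quadratic in the VAR coefficients, and the parameters are an
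explicit smooth function of those coefficients. These two facts reduce the
asymptotic theory of the global estimator to the limits of two sample moments.
The proof of Proposition~\ref{prop:main} uses the weights only through
Lemma~\ref{lem:inverse} and the continuity of two derivatives of $a$, so it
applies to any weight family with these properties.

As in \cite{LNDG}, Proposition~\ref{prop:N} describes the limiting covariance
obtained by first letting $T\to\infty$. A limit theorem in which $N$ and $T$ grow
together would need a version of \eqref{eq:intro} that is uniform in $N$.
Averaging the formulae in \eqref{eq:psi} over many nodes may be a useful starting
point.

\appendix
\section{Proofs}\label{app:proofs}

The first three proofs form the complete argument for the main theorem. We use
two classical facts about a real stationary ergodic sequence $(u_t)$. If
$\E|u_1|<\infty$, then $T^{-1}\sum_{t=1}^Tu_t\to\E u_1$ almost surely (the
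ergodic theorem). If $\E u_1^2<\infty$ and $\E(u_t\mid u_1,\dots,u_{t-1})=0$ for
all $t$, then $T^{-1/2}\sum_{t=1}^Tu_t\overset{d}{\to}N(0,\E u_1^2)$ (the
martingale central limit theorem \cite{Billingsley61}).

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The matrix $V_t$ is a square integrable function of the innovations before time
$t$, and $\epsilon_t$ is independent of these. Hence
$V_t'\epsilon_t=\bar\X_{t-1}\otimes\epsilon_t$ is a stationary ergodic martingale
difference sequence with finite covariance matrix $\Omega$. The ergodic theorem
gives the two almost sure limits. The martingale central limit theorem, applied
to each linear combination of the entries of $V_t'\epsilon_t$, gives the normal
limit.

We have $S=\Gamma\otimes I_N$, where $\Gamma=\E(\bar\X_t\bar\X_t')$. Take
$v=(v_1',\dots,v_p')'\ne0$ and let $v_k$ be its first non-zero block. Then
$v'\bar\X_{t-1}$ is $v_k'\epsilon_{t-k}$ plus a function of earlier innovations.
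By independence, $v'\Gamma v\ge v_k'\Sigma_\epsilon v_k>0$, so $S\succ0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
The matrix $A_j(\theta)$ has diagonal entries $\alpha_j$, and its $(n,m)$ entry
is $\beta_{j,r}w_{n,m}(\lambda)$ for $m\in\Nb^{(r)}(n)$. The weights are
positive, so $a(\theta)\in\mathcal Q$ exactly when $\beta_{j_*,r_*}\ne0$, and this
holds at $\theta^0$. The weights in a non-empty neighbourhood sum to one, and
\[
  w_{n_*,m_1}(\lambda)/w_{n_*,m_2}(\lambda)=(d_{n_*,m_2}/d_{n_*,m_1})^\lambda .
\]
Substitution in \eqref{eq:psi} gives \eqref{eq:inverse}. Differentiating
\eqref{eq:inverse} at $\theta^0$ shows that the Jacobian of $\psi$ at
$a(\theta^0)$ is a left inverse of $J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The derivative of $\hat\X_{t|t-1}$ at $\theta^0$ is $V_tJ$. Thus $R=J'\Omega J$
and $U=J'SJ$, and the two lemmas give $U\succ0$. Choose $\gamma>0$ with
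$S\succ\gamma I$, a closed ball $\mathcal B\subset\mathcal Q$ of positive radius
centred at $a(\theta^0)$, and a Lipschitz constant $\kappa$ for $\psi$ on
$\mathcal B$. We work on the event of probability one on which $S_T\to S$ and
$e_T\to0$.

\smallskip\noindent
\emph{Step 1: localisation.} Let $T$ be so large that $S_T\succeq\gamma I$ and
$2\|e_T\|/\gamma$ is less than the radius of $\mathcal B$. For any
$\theta\in\Reals^{P+1}$ with $L_T(\theta)\le L_T(\theta^0)$, identity
\eqref{eq:quad} gives
$\gamma\|\delta(\theta)\|^2\le2\|e_T\|\,\|\delta(\theta)\|$. Hence
$\|\delta(\theta)\|\le2\|e_T\|/\gamma$, so $a(\theta)\in\mathcal B$, and
\eqref{eq:inverse} yields
\begin{equation}\label{eq:ball}
  \|\theta-\theta^0\|=\|\psi\{a(\theta)\}-\psi\{a(\theta^0)\}\|
  \le2\kappa\|e_T\|/\gamma .
\end{equation}
Let $K_T$ be the closed ball with centre $\theta^0$ and radius
$2\kappa\|e_T\|/\gamma$. We have shown that $L_T>L_T(\theta^0)$ outside $K_T$.
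Therefore $G_T$ is the set of minimisers of $L_T$ on the compact set $K_T$, and
is non-empty. The radius of $K_T$ tends to zero, so $\hat\theta_T\to\theta^0$.

\smallskip\noindent
\emph{Step 2: uniqueness.} By \eqref{eq:quad}, the gradient of $L_T/2$ is
$J(\theta)'\{S_T\delta(\theta)-e_T\}$ and its Hessian is
\begin{equation}\label{eq:hess}
  H_T(\theta)=J(\theta)'S_TJ(\theta)
  +\sum_{i=1}^{pN^2}[S_T\delta(\theta)-e_T]_i\,\nabla^2a_i(\theta).
\end{equation}
The right-hand side is a fixed continuous function of $(\theta,S_T,e_T)$ whose
value at $(\theta^0,S,0)$ is $U$. Since $K_T$ shrinks to $\theta^0$,
\begin{equation}\label{eq:hesslim}
  \sup_{\theta\in K_T}\|H_T(\theta)-U\|\to0 .
\end{equation}
For large $T$, the loss is thus strictly convex on $K_T$, and $|G_T|=1$.

\smallskip\noindent
\emph{Step 3: normality.} The gradient of $L_T/2$ equals $-J'e_T$ at $\theta^0$
and vanishes at the global minimiser $\hat\theta_T$. Integrating the Hessian
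along the segment between them gives, for large $T$,
\[
  U_T(\hat\theta_T-\theta^0)=J'e_T,
  \qquad
  U_T=\int_0^1H_T\{\theta^0+u(\hat\theta_T-\theta^0)\}\,\mathrm du .
\]
The segment lies in $K_T$, so $U_T\to U$ almost surely by \eqref{eq:hesslim}.
With probability tending to one, therefore,
$T^{1/2}(\hat\theta_T-\theta^0)=U_T^{-1}J'\,T^{1/2}e_T$. By
Lemma~\ref{lem:moments} and Slutsky's lemma, the limit law is
$N(0,U^{-1}J'\Omega JU^{-1})=N(0,U^{-1}RU^{-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
All constants in this proof are independent of $N$. Assumption~\ref{as:sigma}
gives $R\preceq CU$, so $U^{-1}RU^{-1}\preceq CU^{-1}$. Since
$U=J'(\Gamma\otimes I_N)J$, it suffices to prove $\Gamma\succeq cI$ and
$J'J\succeq cNI$.

Bounds of the first kind are well known and are usually derived from the
spectral density \cite{BM15}. For a direct argument, let $M$ be the block upper
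triangular $pN\times pN$ matrix with $I_N$ on the diagonal and $-A_j(\theta^0)$
on the $j$th block superdiagonal. It is invertible, and
$\|M\|\le1+\sum_j\|A_j(\theta^0)\|\le C$ by (iii). By the model equation,
$M\bar\X_t$ is $(\epsilon_t',\dots,\epsilon_{t-p+1}')'$ plus a function of
earlier innovations. Hence $M\Gamma M'\succeq I_p\otimes\Sigma_\epsilon\succeq cI$,
and so $\Gamma\succeq c\|M\|^{-2}I$.

For the second bound, take $h\in\Reals^{P+1}$ and write
$Jh=\vect(B_1,\dots,B_p)$. Put $w_{n,m}=w_{n,m}(\lambda^0)$ and
$z_{n,r}=\sum_{q\in\Nb^{(r)}(n)}w_{n,q}\log d_{n,q}$. Differentiating
\eqref{eq:w} and \eqref{eq:Aj} gives $[B_j]_{n,n}=h_{\alpha_j}$ and
\begin{equation}\label{eq:entries}
  [B_j]_{n,m}=w_{n,m}\{h_{\beta_{j,r}}
  +h_\lambda\beta^0_{j,r}(z_{n,r}-\log d_{n,m})\},
  \qquad m\in\Nb^{(r)}(n),\ r\le s_j .
\end{equation}
The diagonal entries show that $Nh_{\alpha_j}^2\le\|Jh\|^2$. For
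$n\in\mathcal F(N)$ and its neighbours $m_1,m_2$ from (ii),
\[
  \frac{[B_{j_*}]_{n,m_1}}{w_{n,m_1}}-\frac{[B_{j_*}]_{n,m_2}}{w_{n,m_2}}
  =h_\lambda\beta^0_{j_*,r_*}\log\frac{d_{n,m_2}}{d_{n,m_1}} .
\]
By (i) and (ii), both weights and the absolute value of the logarithm are at
least $c$. Thus $h_\lambda^2\le C\sum_m[B_{j_*}]_{n,m}^2$, and summing over
$n\in\mathcal F(N)$ gives $Nh_\lambda^2\le C\|Jh\|^2$. Finally,
$|z_{n,r}-\log d_{n,m}|\le C$ by (i), so \eqref{eq:entries} implies
\[
  h_{\beta_{j,r}}^2w_{n,m}^2\le2[B_j]_{n,m}^2+Ch_\lambda^2w_{n,m}^2 .
\]
Sum over all $n$ and $m\in\Nb^{(r)}(n)$, and divide by
$\|W^{(r)}(\lambda^0)\|_F^2\ge cN$, to obtain
$h_{\beta_{j,r}}^2\le C\|Jh\|^2/N$. Adding the bounds for the $P+1$ coordinates
gives $N\|h\|^2\le C\|Jh\|^2$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:D}]
Keep $\gamma$, $\mathcal B$ and $\kappa$ from the proof of
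Proposition~\ref{prop:main}. Work on the event on which
$(S_T,e_T,\hat D_T)\to(S,0,D)$, and take $T$ large. Let $\tilde a_T$,
$\tilde\psi_T$ and $\tilde L_T$ denote $a$, $\psi$ and $L_T$ computed with
$\hat D_T$. The residual at $\theta^0$ is now
$\epsilon_t-V_t\{\tilde a_T(\theta^0)-a(\theta^0)\}$. Hence \eqref{eq:quad} holds
for $\tilde L_T$, with $\delta(\theta)$ replaced by
$\tilde a_T(\theta)-\tilde a_T(\theta^0)$ and $e_T$ replaced by
\[
  \tilde e_T=e_T-S_T\{\tilde a_T(\theta^0)-a(\theta^0)\}\to0 .
\]
By Lemma~\ref{lem:inverse}, $\tilde\psi_T$ inverts $\tilde a_T$ on the same set
$\mathcal Q$. It differs from $\psi$ only in its last coordinate, by a factor
tending to one, so it is eventually $2\kappa$-Lipschitz on $\mathcal B$.

If $\tilde L_T(\theta)\le\tilde L_T(\theta^0)$, then
$\|\tilde a_T(\theta)-\tilde a_T(\theta^0)\|\le2\|\tilde e_T\|/\gamma$, as in
Step~1. Both points lie in $\mathcal B$ because
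$\tilde a_T(\theta^0)\to a(\theta^0)$, and so
$\|\theta-\theta^0\|\le4\kappa\|\tilde e_T\|/\gamma$. This gives existence and
consistency. The Hessian \eqref{eq:hess} of $\tilde L_T/2$ is a fixed continuous
function of $(\theta,S_T,\tilde e_T,\hat D_T)$ whose value at $(\theta^0,S,0,D)$
is $U$. Uniqueness follows as in Step~2.
\end{proof}

\end{document}
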